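# Last-Iterate Rates of the Second-Order Differential Equation System with the Controlled Process for Variational Inequality with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decay of the KKT residual at the current point of a second-order projection system for monotone variational inequalities with convex constraints. The system has frictions $\beta_1,\beta_2$ and masses $\mu_i<\beta_i^2/2$. Its primal prediction gives weight $\theta$ to the current multiplier and weight $1-\theta$ to the predicted one; $\theta=0$ is the system of Wang, Chen, and Sun. We assume that a KKT pair exists and that the step is below a threshold set by a local Lipschitz constant. Then the whole trajectory converges, with a polynomial residual rate. For steps below a smaller explicit threshold, we prove that a dimension-free $O(t^{-1/2})$ bound holds if and only if $\theta=\beta_1/\beta_2$. For every other weight, the worst case is slower by a power of $t$, however small the step and even with affine constraints. For convex programs, the weight $\theta=0$ also gives $O(t^{-1/2})$ below the smaller threshold. No system of the family has a better worst-case exponent.

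## 1. Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed, and convex. Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and locally Lipschitz, and let $g:\mathbb R^n\to\mathbb R^m$ have convex components and a locally Lipschitz Jacobian $\mathcal Jg$. With $K=\{x\in\Omega: g(x)\le0\}$, the problem is to find $x^*\in K$ such that
$$\langle F(x^*),y-x^*\rangle\ge0,\qquad\forall y\in K.\tag{1}$$

Differential equations for a primal variable and a multiplier go back to Arrow and Hurwicz [1]. For merely monotone problems their trajectories may circle around the solution. Korpelevich [2] removed this defect in discrete time by evaluating the operator at a predicted point, and Antipin [3] developed such predictions as feedback controls in continuous time. Wang and Wang [4] applied a first-order controlled process to (1). Wang, Chen, and Sun [5] introduced a second-order version with separate masses and frictions for the two variables. Their theorem concerns accumulation points and assumes that the multiplier and its velocity stay bounded. They examined the speed of convergence only numerically.

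For Korpelevich's method the speed is now understood. Monteiro and Svaiter [6] bounded the best residual among $k$ iterates by $O(k^{-1/2})$. The same rate for the last iterate was proved by Golowich et al. [7] for unconstrained problems with a Lipschitz Jacobian, together with a matching lower bound. Gorbunov et al. [8] removed the Jacobian assumption, and Cai et al. [9] allowed projections. The last two proofs rest on computer-found inequalities showing that a residual decreases in each full extragradient step. They do not apply to the flows in [3–5].

In continuous time, Attouch and Maingé [10] and Boţ and Csetnek [11] treated second-order systems driven by cocoercive operators, but the extragradient operator need not be cocoercive [8]. Chavdarova et al. [12] obtained last-iterate results for unconstrained high-resolution equations. Faster rates are known for different systems with time-dependent coefficients; see [13] for monotone equations and [14] for convex programs. We know of no earlier last-iterate rate for the projected systems of [3–5] on general monotone problems.

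In this paper, we place the system of [5] in a family indexed by a weight $\theta\ge0$. The primal prediction uses the predicted multiplier when $\theta=0$, as in [5], and the current multiplier when $\theta=1$, as in [2]. Suppose that a KKT pair exists and that $\mu_i<\beta_i^2/2$. Let $\alpha$ be the step and $L$ a local Lipschitz constant of the KKT operator. We prove the following.

1. If $\alpha L\max\{1,\theta\}<1$, the trajectory converges and its residual is $O(t^{-\kappa/2})$, where $\kappa>0$ tends to $1$ as $\alpha L\to0$ (Theorem 1).
2. If $\alpha L\le\frac1{10}\max\{1,\beta_1/\beta_2\}^{-3/2}$, the residual is $O(t^{-1/2})$ when $\theta=\beta_1/\beta_2$, and also when $\theta=0$ and $F$ is a gradient (Theorem 2).
3. If $\theta\ne\beta_1/\beta_2$, then for every step the worst residual at time $t$, over all dimensions, is at least of order $t^{-1/2+\varepsilon}$ for some $\varepsilon>0$ (Theorem 3).

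Thus the system of [5] misses the extragradient rate on general monotone problems for all admissible masses and frictions. For small steps, exactly one choice of $\theta$ repairs this, and it needs no additional evaluation or projection.

Section 2 contains three lemmas on projections. Section 3 introduces the system and proves the upper bounds. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

Write $z=(z_1,z_2)=(x,u)$ and $Q=\Omega\times\mathbb R^m_+$. For $\alpha>0$, put
$$H(z)=\big(F(x)+\mathcal Jg(x)^Tu,\,-g(x)\big),\qquad G=\alpha H .$$
The operator $G$ is locally Lipschitz on $\mathbb R^{n+m}$ and monotone on $Q$. With $\Pi_Q$ the projection onto $Q$, the residual is
$$\operatorname{res}(z)=\|z-\Pi_Q(z-G(z))\|.\tag{2}$$
Its zeros are the KKT pairs, whose first components solve (1). The residual bounds both $\operatorname{dist}(x,\Omega)$ and $\alpha\|\Pi_+g(x)\|$, where $\Pi_+$ is the projection onto $\mathbb R^m_+$.

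**Lemma 1** (see [15]). *The projection is nonexpansive, and $z-\Pi_Q(z)$ is normal to $Q$ at $\Pi_Q(z)$. For each $z$, there is a unique point $p(z)$ with $p(z)=\Pi_Q(z-G(p(z)))$. The maps $p$ and $r(z)=z-p(z)$ are nonexpansive, the zeros of $r$ are the KKT pairs, and*
$$\langle r(z)-r(z'),z-z'\rangle\ge\|r(z)-r(z')\|^2.\tag{3}$$

Here $p$ is the resolvent of $G+N_Q$, and $\eta(z)=r(z)-G(p(z))$ is normal to $Q$ at $p(z)$. We use $p$ only in the analysis. Viewing the extragradient step as an approximate resolvent is an idea of Nemirovski [16]. When $r(y)=0$, the next inequality is the classical extragradient estimate.

**Lemma 2.** *Given $z,\hat z,y\in\mathbb R^{n+m}$, let*
$$\bar z=\Pi_Q(z-G(\hat z)),\quad s=z-\bar z,\quad v=z-\Pi_Q(z-G(\bar z)),\quad E=\|G(\hat z)-G(\bar z)\|.$$
*Then $\|v-s\|\le E$, $\|r(z)-s\|\le E$, and*
$$2\langle v-r(y),z-y\rangle\ge\|v-r(y)\|^2+\|s-r(y)\|^2-E^2.\tag{4}$$

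*Proof.* The first bound follows from nonexpansiveness of $\Pi_Q$, and the second from $\bar z=p(z-G(\hat z)+G(\bar z))$. Put $f=v-r(y)$ and $d=s-v$. Lemma 1 and monotonicity give
$$\langle v-G(\bar z),z-v-p(y)\rangle\ge0,\quad \langle s-G(\hat z),-d\rangle\ge0,\quad\langle G(\bar z)-r(y),\bar z-p(y)\rangle\ge0 .$$
We add these, using $z-v-p(y)=z-y-f$ and $\bar z-p(y)=z-y-f-d$. The result is
$$\langle f,z-y\rangle\ge\|f\|^2+\langle f+d,d\rangle-E\|d\|=\tfrac12\|f\|^2+\tfrac12\|f+d\|^2+\tfrac12\|d\|^2-E\|d\|,$$
which implies (4). □

The following lemma is the key to the rate $t^{-1/2}$. It bounds the error made by evaluating $G$ at another resolvent point, in terms of a quantity that the dynamics will dissipate.

**Lemma 3.** *For any $z,z'$, write $p=p(z)$, $p'=p(z')$, $\Delta r=r(z)-r(z')$, and $\Delta z=z-z'$. Then*
$$\|\Pi_Q(z-G(p'))-p\|^2\le2\langle\Delta r,\Delta z\rangle,\qquad \langle G(p)-G(p'),p-p'\rangle\le\langle\Delta r,\Delta z\rangle.\tag{5}$$

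*Proof.* With $\eta=\eta(z)$ and $\eta'=\eta(z')$, we have
$$\langle\Delta r,\Delta z\rangle=\|\Delta r\|^2+\langle G(p)-G(p'),p-p'\rangle+\langle\eta,p-p'\rangle+\langle\eta',p'-p\rangle .$$
All four terms are nonnegative, which proves the second inequality. Let $q=\Pi_Q(z-G(p'))$. Since $z-G(p')=p+\Delta r+\eta'$, the projection inequality yields
$$\|q-p\|^2\le\langle\Delta r+\eta',q-p\rangle\le\tfrac12\|\Delta r\|^2+\tfrac12\|q-p\|^2+\langle\eta',p'-p\rangle .$$
The first inequality follows. □

## 3. Second-Order Differential Equation System

We consider the system
$$\begin{aligned}\mu_1\ddot x+\beta_1\dot x+x&=\Pi_\Omega\big(x-\alpha(F(\bar x)+\mathcal Jg(\bar x)^T\bar u)\big),\\ \mu_2\ddot u+\beta_2\dot u+u&=\Pi_+(u+\alpha g(\bar x)),\end{aligned}\tag{6}$$
with the controls
$$\bar u=\Pi_+(u+\alpha g(x)),\qquad\hat u=\theta u+(1-\theta)\bar u,\qquad\bar x=\Pi_\Omega\big(x-\alpha(F(x)+\mathcal Jg(x)^T\hat u)\big).\tag{7}$$
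Throughout the paper,
$$\beta_i>0,\qquad0\le m_i:=\mu_i/\beta_i^2<\tfrac12,\qquad\theta\ge0.\tag{8}$$
If $\mu_i=0$, no initial velocity is prescribed for that block. The choice $\theta=0$ gives system (16) of [5].

Let $M=\operatorname{diag}(\mu_1I,\mu_2I)$, $B=\operatorname{diag}(\beta_1I,\beta_2I)$, and $\hat z=(x,\hat u)$. In the notation of Lemma 2, $\bar z=(\bar x,\bar u)$, and (6) reads
$$M\ddot z+B\dot z=-v .$$

To a curve $y=(y_1,y_2)$ we attach its phase vector, denoted by the corresponding capital letter:
$$Y=\Big(\frac{\beta_iy_i+\mu_i\dot y_i}{\sqrt{2\beta_i}},\ \frac{\mu_i\dot y_i}{\sqrt{2\beta_i}}\Big)_{i=1,2}.$$
Then $\|y\|\le2\|Y\|/\sqrt{\beta_{\min}}$, where $\beta_{\min}=\min_i\beta_i$. If $M\ddot y+B\dot y=-f$, differentiation gives
$$\|\dot Y\|^2=\sum_i\frac{\|f_i\|^2+\|f_i+\beta_i\dot y_i\|^2}{2\beta_i},\tag{9}$$
$$\frac d{dt}\|Y\|^2=-\langle f,y\rangle+\sum_im_i\big(\|f_i\|^2-\|f_i+\beta_i\dot y_i\|^2\big)\le-\langle f,y\rangle+\tfrac12\|f\|^2-c_0\|\dot Y\|^2.\tag{10}$$
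Here $c_0>0$ depends only on the masses and frictions; note that $f_i+\beta_i\dot y_i=0$ when $m_i=0$. By (9), $\|\dot Y\|$ is comparable to $\|f\|+\|\dot y\|$.

For a KKT pair $z^*$, regarded as a constant curve, we measure the initial error by
$$D=2\|Z(0)-Z^*\|/\sqrt{\beta_{\min}} .$$
This is comparable to $\|z(0)-z^*\|+\|M\dot z(0)\|$. Our hypothesis, for a given $\ell\in(0,1)$, involves only the problem and the initial data.

**Assumption $(A_\ell)$.** There is a KKT pair $z^*$ such that $H$ has Lipschitz constant $L>0$ on the closed ball of radius $(5+3\theta)D$ about $z^*$, and $\alpha L\max\{1,\theta\}\le\ell$.

**Theorem 1.** *Under $(A_\ell)$, system (6) has a unique global solution. It satisfies $\|z(t)-z^*\|\le D$ and converges to a KKT pair. Moreover, for $t\ge1$,*
$$\operatorname{res}(z(t))\le CD\,t^{-\kappa/2},\qquad\kappa=\Big(1+\frac{C_*\ell}{1-\ell}\Big)^{-4}.$$
*The constant $C_*$ depends only on the masses and frictions, and $C$ only on these and $\ell$.*

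*Proof.* The right-hand side of (6) is locally Lipschitz, so there is a unique local solution. We may assume $D>0$. Put $R=(5+3\theta)D/(4+3\theta)$, and suppose that $\|z-z^*\|\le R$. We obtain in turn
$$\|\bar u-u^*\|\le2R,\qquad\|\hat z-z^*\|\le(3+3\theta)R,\qquad\|\bar z-z^*\|\le(4+3\theta)R .$$
Hence $z,p(z),\hat z,\bar z$ lie in the ball of $(A_\ell)$. Since $\hat z-\bar z=(s_1,\theta s_2)$, we have $E\le\ell\|s\|$. Lemma 2 and the equation defining $p(z)$ give
$$\|v-s\|\le\ell\|s\|,\qquad\|r(z)-s\|\le\ell\|s\|,\qquad\operatorname{res}(z)\le2\|r(z)\|.\tag{11}$$

Let $y$ be any solution of the implicit system
$$M\ddot y+B\dot y=-r(y),\tag{12}$$
whose solutions are global because $r$ is Lipschitz. Applying (10) to $z-y$ and using (4), we find
$$\frac d{dt}\|Z-Y\|^2+c_0\|\dot Z-\dot Y\|^2+\tfrac12\|s-r(y)\|^2\le\tfrac12\ell^2\|s\|^2.\tag{13}$$

First take $y\equiv z^*$. Then $\|Z-Z^*\|$ is nonincreasing, so $\|z-z^*\|\le D<R$. By continuation, the solution is global and (11) and (13) hold at all times. Integration gives
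$$\int_0^\infty\big(\|\dot Z\|^2+\|\dot z\|^2+\|r(z)\|^2\big)\,dt\le CD^2.\tag{14}$$
Along some sequence of times tending to infinity, therefore, $\dot z\to0$ and $z$ tends to a zero $z^\infty$ of $r$. By (13) with $y\equiv z^\infty$, the distance $\|Z-Z^\infty\|$ is nonincreasing. Thus $z(t)\to z^\infty$.

We turn to the rate. By (3) and (10), the phase distance between two solutions of (12) is nonincreasing. Comparing a solution with its time shifts shows that $\|\dot Y\|$ is nonincreasing.

Fix $0\le t<T$, and let $y$ solve (12) with $Y(t)=Z(t)$. Write $\|\cdot\|_2$ for the norm of $L^2(t,T)$. From (13),
$$2c_0\|\dot Z-\dot Y\|_2^2+\|s-r(y)\|_2^2\le\ell^2\|s\|_2^2 .$$
In particular, $(1-\ell)\|s\|_2\le\|r(y)\|_2$, and (9) bounds $\|r(y)\|_2$ by a multiple of $\|\dot Y\|_2$. For a suitable $C_*$, it follows that
$$\|\dot Z\|_2\le\kappa^{-1/4}\|\dot Y\|_2\le\kappa^{-1/4}\sqrt{T-t}\,\|\dot Y(t)\| .$$
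At time $t$, the definition of the phase vector and (11) give
$$\sqrt{\beta_{\min}}\,\|\dot Y-\dot Z\|\le\|v-r(z)\|\le\frac{2\ell}{1-\ell}\|v\| .$$
After enlarging $C_*$, we get $\|\dot Y(t)\|\le\kappa^{-1/4}\|\dot Z(t)\|$.

Consequently, $I(t)=\int_t^T\|\dot Z\|^2$ satisfies $\kappa I(t)\le-(T-t)I'(t)$, so $I(t)(T-t)^{-\kappa}$ is nonincreasing. For $T\ge1$, (14) now yields $I(T-1)\le CD^2T^{-\kappa}$. Finally, since $r$ is nonexpansive, (9) and (11) give
$$\|r(z(T))\|\le\int_{T-1}^T\big(\|r(z)\|+\|\dot z\|\big)\,dt\le C\,I(T-1)^{1/2}.$$
The last inequality in (11) finishes the proof. □

*Remark 1.* In the notation of [5], take $C_0=\|u^*\|+5D$. For $\theta=0$, we may then use $L^2=(|F|+C_0|\mathcal J|)^2+2|g|^2$. The step condition $\alpha^2\big((|F|+C_0|\mathcal J|)^2+|g|^2\big)<1/2$ used in the proof in [5] implies $\alpha L<1$. With this $C_0$, Theorem 1 covers the parameter range of [5] without any hypothesis on the trajectory.

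The following heuristic motivates the next theorem. Along a slow, nearly straight motion,
$$\bar x(t)\approx x(t+\beta_1),\qquad\bar u(t)\approx u(t+\beta_2),\qquad\hat u(t)\approx u(t+(1-\theta)\beta_2).$$
If $\theta\beta_2=\beta_1$, then $\hat z(t)\approx\bar z(t-\beta_1)$, so both evaluations of $G$ take place along the same curve.

**Theorem 2.** *Let $b=\max\{1,\beta_1/\beta_2\}$, and let $(A_\ell)$ hold with $\alpha L\le1/(10b^{3/2})$. Suppose that either*

*(a) $\theta=\beta_1/\beta_2$, or*

*(b) $\theta=0$ and $F$ is a gradient.*

*Then $\operatorname{res}(z(t))\le CD/\sqrt t$ for all $t>0$, where $C$ depends only on the masses and frictions. In addition, $\sqrt t\operatorname{res}(z(t))\to0$.*

*Proof.* We may take $\ell=1/10$. Rescaling time changes neither $m_i$, $b$, nor $D$, so we assume $\beta_1=1$. Then $\|B^{-1}\|=b$. Put $\lambda=\alpha L$, and write $p(t),r(t)$ for $p(z(t)),r(z(t))$. These functions are locally Lipschitz. By (3), $\langle\dot r,\dot z\rangle\ge\|\dot r\|^2$ almost everywhere. Define
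$$w=\dot z+B^{-1}r,\qquad\Phi=\langle\dot r,\dot z\rangle+\|w\|^2,\qquad\Psi(t)^2=\int_{t-1}^t\Phi(\tau)\,d\tau\quad(t\ge1).$$

*Step 1: an energy for the residual.* Let $e=r-v=\Pi_Q(z-G(\bar z))-p$, so that $\|e\|\le\lambda\|\bar z-p\|$. System (6) gives
$$\frac{\mu_i}{\beta_i}\dot w_i+w_i=\frac{e_i}{\beta_i}+m_i\dot r_i ,$$
with the first term absent when $\mu_i=0$. Taking the inner product with $2w_i$ and using $m_i<1/2$, we get
$$\frac{\mu_i}{\beta_i}\frac d{dt}\|w_i\|^2+\|w_i\|^2\le2b^2\|e_i\|^2+\tfrac12\|\dot r_i\|^2 .$$
We also have
$$\frac d{dt}\langle r,B^{-1}r\rangle=2\langle w,\dot r\rangle-2\langle\dot z,\dot r\rangle\le\tfrac45\|w\|^2+\tfrac54\|\dot r\|^2-2\langle\dot z,\dot r\rangle .$$
Hence $\mathcal E=\langle r,B^{-1}r\rangle+\sum_i(\mu_i/\beta_i)\|w_i\|^2$ satisfies
$$\dot{\mathcal E}+\tfrac15\Phi\le2b^2\lambda^2\|\bar z-p\|^2.\tag{15}$$

*Step 2: the prediction error.* We claim that
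$$\|\bar z(t)-p(t)\|\le3\sqrt b\,\Psi(t),\qquad t\ge1.\tag{16}$$
Let primes denote values at $t-1$. Let tildes denote means over $[t-1,t]$, and let $\|\cdot\|_2$ be the $L^2$ norm on that interval. For $\tau\in[t-1,t]$,
$$z-z'-\dot z(\tau)=\tilde w-w(\tau)+B^{-1}(r(\tau)-\tilde r).$$
We take the inner product with $\dot r(\tau)$ and integrate. Since $\|w-\tilde w\|_2\le\|w\|_2$ and $\|r-\tilde r\|_2\le\|\dot r\|_2$, we obtain
$$\langle r-r',z-z'\rangle\le\int_{t-1}^t\langle\dot r,\dot z\rangle+\|\dot r\|_2\|w\|_2+b\|\dot r\|_2^2\le\tfrac52b\,\Psi^2.\tag{17}$$
By Lemma 3, the point $q=\Pi_Q(z-G(p'))$ satisfies $\|q-p\|\le\sqrt{5b}\,\Psi$.

Next, put
$$h=p'-p-B^{-1}r=-\tilde w+\int_{t-1}^t\big(I-(\tau-t+1)B^{-1}\big)\dot r(\tau)\,d\tau .$$
Then $\|h\|\le\|w\|_2+b\|\dot r\|_2\le\sqrt2\,b\Psi$, so $\lambda\|h\|\le0.15\Psi$. The definition of $h$ can be written as
$$p'-h=\Big(x,\ \frac{\beta_1}{\beta_2}u+\Big(1-\frac{\beta_1}{\beta_2}\Big)p_2\Big).\tag{18}$$

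In case (a), (18) gives $\hat z-p'=(0,(1-\theta)(\bar u-p_2))-h$. Since $|1-\theta|\le b$,
$$\|\bar z-p\|\le\lambda\|\hat z-p'\|+\|q-p\|\le0.1\|\bar z-p\|+2.39\sqrt b\,\Psi .$$
This proves (16).

In case (b), (18) gives $\|x-p_1'\|\le\|h\|$. Since $q_2=\Pi_+(u+\alpha g(p_1'))$,
$$\|\bar u-p_2\|\le\lambda\|h\|+\|q-p\|\le2.39\sqrt b\,\Psi .$$
Write $F=\nabla f$, and define
$$\varphi=\alpha(f+\langle p_2,g\rangle),\qquad\psi(\xi)=\varphi(\xi)-\varphi(p_1)-\langle\nabla\varphi(p_1),\xi-p_1\rangle .$$
As $p_2\ge0$, the function $\varphi$ is convex, so $\psi\ge0$. The quantity $\langle G(p)-G(p'),p-p'\rangle$ equals $\psi(p_1')$ plus the same expression with $p$ and $p'$ exchanged. By (5) and (17), $\psi(p_1')\le\frac52b\Psi^2$.

A gradient step for $\psi$ with step size $1/\lambda$, starting at $p_1'$, stays within $3D$ of $x^*$. There $\nabla\psi$ is $\lambda$-Lipschitz. The descent lemma and $\psi\ge0$ therefore give $\|\nabla\psi(p_1')\|^2\le2\lambda\psi(p_1')\le\Psi^2/2$. It follows that
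$$\|\bar x-p_1\|\le\lambda\big(\|h\|+\|\bar u-p_2\|\big)+\|\nabla\psi(p_1')\|\le1.1\Psi .$$
Thus (16) holds in this case too.

*Step 3: a nonincreasing functional.* By (15) and (16), $\dot{\mathcal E}+\Phi/5\le18b^3\lambda^2\Psi^2\le\Psi^2/5$. Hence the Lyapunov–Krasovskii functional
$$\mathcal V(t)=\mathcal E(t)+\frac15\int_{t-1}^t(\tau-t+1)\Phi(\tau)\,d\tau$$
is nonincreasing on $[1,\infty)$. Since $\mathcal E+\Phi\le C(\|r\|^2+\|\dot z\|^2)$, (14) gives $\int_1^\infty\mathcal V\le CD^2$. For $t\ge2$,
$$t\operatorname{res}(z(t))^2\le Ct\,\mathcal V(t)\le2C\int_{t/2}^t\mathcal V .$$
The right-hand side is bounded by a multiple of $D^2$ and tends to zero. For $t\le2$, use $\operatorname{res}(z)\le2\|r\|\le2D$. □

*Remark 2.* Take $g\equiv0$, $\beta_1=\beta_2$, and $\theta=1$. Theorem 2 then gives the rate $t^{-1/2}$ for the first-order and second-order projected extragradient flows on any closed convex set, whenever a solution exists and $\alpha L\le1/10$.

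## 4. Worst-Case Examples

We now construct exact trajectories showing that the exponent and the weight in Theorem 2(a) cannot be changed.

**Theorem 3.** *Fix parameters satisfying (8), a step $\alpha>0$, and $\ell\in(0,1)$. There are $c,\varepsilon,T_0>0$, depending only on $\mu_i,\beta_i,\theta,\ell$, such that the following hold for every $T\ge T_0$.*

*(i) There are a linear program in two variables and initial data satisfying $(A_\ell)$ for which $\operatorname{res}(z(T))\ge cDT^{-1/2}>0$.*

*(ii) If $\theta\ne\beta_1/\beta_2$, there are a problem (1) and initial data satisfying $(A_\ell)$ for which*
$$\operatorname{res}(z(T))\ge cDT^{-1/2+\varepsilon}>0 .$$
*In this problem $\Omega=\mathbb R^n$, $F$ is globally Lipschitz, and the constraints are linear with independent gradients. The dimension depends on $T$.*

Dividing $F$ and $g$ by $\alpha$ reduces the construction to $\alpha=1$. All examples have the form
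$$\Omega=\mathbb R^n,\qquad g(x)=Ax,\qquad F(x)=Sx+N(x)-A^Tu^*,$$
where $S$ is skew-symmetric, $N$ is monotone, $N(0)=0$, and $u^*>0$. Then $(0,u^*)$ is a KKT pair.

From now on, $u$ denotes the deviation of the multiplier from $u^*$. Once the curves are constructed on $[0,T]$, we take $u^*$ so large that all projections in (2), (6), and (7) are inactive. This affects neither $L$ nor $D$. Put $P_i(\nu)=\mu_i\nu^2+\beta_i\nu$. Given curves $x,\bar x,u$, define
$$\begin{aligned}y&=x-\bar x-Sx-A^T(u+(1-\theta)Ax),\\ \bar y&=-P_1(d/dt)x-S\bar x-A^T(u+Ax).\end{aligned}\tag{19}$$
The system is then equivalent to
$$P_2(d/dt)u=A\bar x,\tag{20}$$
together with $N(x(t))=y(t)$ and $N(\bar x(t))=\bar y(t)$.

We choose the curves first and obtain $N$ by Kirszbraun's theorem, as in operator interpolation [17]. The loss is accumulated over many time scales, as in the last-iterate lower bounds for subgradient methods [18].

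Fix $a\in(0,1)$ with $5a\max\{1,\theta\}\le\ell$. Call $(x(t),y(t))$ and $(\bar x(t),\bar y(t))$ the *samples* at time $t$. For samples $(X,W)$ and $(X',W')$ at times $t\ge t'$, put
$$\Gamma=\langle W-W',X-X'\rangle-\frac1{2a}\|W-W'\|^2 .$$
Put $d=\min\{1,(t-t')^2\}$ if the samples are both barred or both unbarred, and $d=1$ otherwise. We identify $\mathbb C$ with $\mathbb R^2$.

**Lemma 4.** *Let $\theta\ne\beta_1/\beta_2$. There are $c,C,\delta,\tau_*>0$, depending only on $a$ and the parameters in (8), with the following property. For every $\tau\ge\tau_*$, there are a skew-symmetric $S$ with $\|S\|\le2a$, a matrix $A$ of full row rank with $\|A\|=a$, and smooth curves $x,\bar x,u$ on $(-\infty,\delta\tau]$. The curves vanish for $t\le-\tau$ and satisfy (20), and:*

*(i) $\Gamma\ge-Cd$ for all pairs of samples;*

*(ii) $\Gamma\ge cd$ if $t\ge0$ and $t'\notin(-\tau,0)$;*

*(iii) $\|Ax(t)\|\ge c$ for $t\ge0$, and $x,u,\dot x,\dot u$ have norms at most $C\sqrt\tau$.*

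*Proof.* Put $\omega=\tau^{-1/2}$, and take $\tau_*\ge a^{-2}$. Let $x=(x_1,x_2,x_3)\in\mathbb C\times\mathbb C\times\mathbb C^J$ and $u\in\mathbb C$, with $J$ chosen below. Set
$$Sx=(i\omega x_1+ax_2,\,-ax_1,\,0),\qquad Ax=ax_2 .$$
All constants below are independent of $\tau$ and $J$.

*Step 1: a slow rotation that separates the two curves.* We seek
$$(x_1,x_2,\bar x_1,\bar x_2,u)=\omega^{-1}e^{\nu t}(1,\xi,\sigma,\xi',\upsilon)$$
satisfying (20) and
$$y_1=\bar y_1=0,\qquad y_2=ax_2,\qquad\bar y_2=a\bar x_2.\tag{21}$$
These requirements are the five equations
$$\begin{gathered}\sigma=1-i\omega-a\xi,\qquad P_1(\nu)+i\omega\sigma+a\xi'=0,\qquad P_2(\nu)\upsilon=a\xi',\\ a(\upsilon-1)=\big(1-a-(1-\theta)a^2\big)\xi-\xi',\qquad a(\upsilon-\sigma)=-a\xi'-\big(a^2+P_1(\nu)\big)\xi .\end{gathered}$$
At $\omega=0$, they are solved by $\nu=\xi=\xi'=0$ and $\sigma=\upsilon=1$. Linearize at this point. The second and third equations give
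$$\nu=-\frac{i\omega}{\beta_1+\beta_2},\qquad\xi'=\frac{\beta_2\nu}a .$$
The other three determine $\sigma$ and $\upsilon$ uniquely and give
$$\xi=\varrho\,\xi',\qquad\varrho=\frac{1-a+(1+\beta_1/\beta_2)a^2}{1-a+(1+\theta)a^2}.\tag{22}$$
The linearization is thus nonsingular. By the implicit function theorem, for small $\omega$ there is an exact solution that agrees with these values up to $O(\omega^2)$.

In particular, $\operatorname{Re}\nu=O(1/\tau)$. Hence $|e^{\nu t}|\le C$ for $|t|\le\tau$, and $|e^{\nu t}|=1+O(\delta)$ on $[0,\delta\tau]$ for $\delta\le1$. As $\delta,\omega\to0$, the moduli $|\bar x_2|$ and $|x_2|$ tend uniformly on $[0,\delta\tau]$ to $\beta_2/(a(\beta_1+\beta_2))$ and to $\varrho$ times this number, respectively.

The hypothesis on $\theta$ says exactly that the positive number $\varrho$ differs from $1$. We can therefore fix $\delta\le1$, $\tau_*$, and $c_1>0$ such that
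$$|x_2(t)|\ge c_1,\qquad|\bar x_2(t)|\ge c_1,\qquad|x_2(t)-\bar x_2(t')|\ge c_1,\qquad t,t'\in[0,\delta\tau].\tag{23}$$

*Step 2: a small fast oscillation.* For $k\in\mathbb C$, let $\phi(k)=\operatorname{Re}k-|k|^2/(2a)$. Put
$$k_0=\frac{a(1+i)}2,\qquad k(\gamma)=-\frac{P_1(i\gamma)}{1-k_0}.$$
Then $\phi(k_0)=a/4$ and
$$\phi(k(\gamma))=\frac{a\beta_1\gamma}{2|1-k_0|^2}+O(\gamma^2).$$
Fix $\gamma_0>0$ so small that $\phi(k(\gamma))>0$ on $[\gamma_0,2\gamma_0]$. With $\gamma_j=\gamma_0(1+j/J)$ and an amplitude $\rho>0$, define
$$\zeta(t)=J^{-1/2}(e^{i\gamma_jt})_{j=1}^J,\qquad x_3=\rho\zeta,\qquad\bar x_3=(1-k_0)x_3 .$$
By (19),
$$y_3=k_0x_3,\qquad\bar y_{3,j}=k(\gamma_j)\bar x_{3,j}.\tag{24}$$

The function $|e^{i\gamma h}-1|^2/\min\{1,h^2\}$ extends continuously to $h=0$. Its mean over $\gamma\in[\gamma_0,2\gamma_0]$ is positive and continuous in $h$, and tends to $2$ as $|h|\to\infty$. The mean is therefore at least some $2c_2>0$. The Riemann sums converge uniformly for $|h|\le\tau$, so we can choose $J$ such that
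$$\|\zeta(t)-\zeta(t')\|^2\ge c_2\min\{1,(t-t')^2\},\qquad|t-t'|\le\tau.\tag{25}$$

*Step 3: switching on.* Fix a smooth function $\chi_0$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Multiply the curves above by $\chi(t)=\chi_0(t/\tau)$. Then redefine $\bar x_2=a^{-1}P_2(d/dt)u$, so that (20) remains exact, and compute $y,\bar y$ from (19). Nothing changes for $t\ge0$, and everything vanishes for $t\le-\tau$. Property (iii) follows from (23) and the formulas for the curves.

The new $\bar x,y,\bar y$ differ from $\chi$ times the old ones only by terms containing $\dot\chi$ or $\ddot\chi$. Derivatives of $\chi$ are $O(\omega^2)$, while the old curves and their derivatives are $O(\omega^{-1})$. These additional terms and their first derivatives are therefore $O(\omega)$.

In view of (21) and (24), the following bounds hold for the functions and for their first derivatives:

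- $x_1$ and $\bar x_1$ are $O(\omega^{-1})$;
- $y_1$ and $\bar y_1$ are $O(\omega)$;
- the second and third components of $x,\bar x,y,\bar y$ are $O(1)$.

Split $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$ by components. The bounds give $|\Gamma_i|\le Cd$ for each $i$, which proves (i).

In the situation of (ii), both samples satisfy (21). Hence $\Gamma_1=0$ and $\Gamma_2=\frac a2|X_2-X_2'|^2$. If $t'\ge0$ and the samples are of the same kind, then (24) and (25) give $\Gamma_3\ge c\rho^2d$. In all remaining cases, (23) gives $\Gamma_2\ge ac_1^2/2$, while $|\Gamma_3|\le C'\rho^2$ with $C'$ independent of $\rho$. Fixing $\rho$ small enough proves (ii). □

*Proof of Theorem 3.* (i) Take $x,u\in\mathbb C$, $S=0$, $N=0$, and $A=\omega=T^{-1/2}$. The system has a nonzero solution proportional to $e^{\nu t}$ when
$$(P_1(\nu)+\omega^2)(P_2(\nu)+\omega^2)+\omega^2\big(1-(1-\theta)\omega^2\big)=0 .$$
Substitute $\nu=\omega\nu'$ and divide by $\omega^2$. At $\omega=0$, the resulting equation has the simple root $\nu'=i/\sqrt{\beta_1\beta_2}$. Hence there is a root with $\nu=O(\omega)$ and $\operatorname{Re}\nu=O(1/T)$. The corresponding trajectory satisfies $\|z(T)-z^*\|\ge cD$, and its residual equals $\omega\|z(T)-z^*\|$. Since $L=\omega$, assumption $(A_\ell)$ holds for large $T$.

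(ii) Take $c,C,\delta,\tau_*$ from Lemma 4, and put $\Lambda=1+1/\delta$. Choose $\epsilon_0\in(0,1)$ with $c(1-\epsilon_0)\ge2C\epsilon_0$. For $T\ge\tau_*$, let $k\ge1$ be the largest integer with $\tau_*(\Lambda^k-1)/(\Lambda-1)\le T$. Choose $\tau\ge\tau_*$ with $\tau(\Lambda^k-1)/(\Lambda-1)=T$, and set
$$\tau_j=\tau\Lambda^{k-j},\qquad t_j=\tau_1+\dots+\tau_j,\qquad0\le j\le k .$$
Then $t_0=0$, $t_k=T$, and $T-t_j\le\delta\tau_j$.

For each $j$, take the block of Lemma 4 with parameter $\tau_j$. Evaluate its curves at $t-t_j$ and multiply them by $\sqrt{E_j}$, where
$$E_0=1,\qquad E_j=\epsilon_0(1+\epsilon_0)^{j-1}\ \ (j\ge1),\qquad\text{so that}\quad\sum_{i\le j}E_i=(1+\epsilon_0)^j .$$
Form the orthogonal direct sum of these blocks. Block $0$ is on throughout $[0,T]$. Block $j\ge1$ is zero up to $t_{j-1}$, switches on during $(t_{j-1},t_j)$, and is on afterwards.

Consider two samples of the direct sum, at times $t\in[0,T]$ and $t'\in[0,t]\cup\{-\tau_0\}$. The sample at $-\tau_0$ is $(0,0)$. Let $j$ be the largest index with $t_j\le t$. Blocks with index above $j+1$ contribute nothing to $\Gamma$. Lemma 4(ii) applies to every block of index at most $j$, except possibly one that is switching on at time $t'$. This exceptional block and block $j+1$, if present, each have weight at most $\epsilon_0(1+\epsilon_0)^j$, and Lemma 4(i) applies to them. Therefore
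$$\Gamma\ge d\,(1+\epsilon_0)^j\big(c(1-\epsilon_0)-2C\epsilon_0\big)\ge0 .$$

The inequality $\Gamma\ge0$ says that $X\mapsto X-W/a$ is well defined and nonexpansive on the sample points. By Kirszbraun's theorem [15], it extends to a nonexpansive map $U$ on the whole space. Put $N=a(I-U)$. Then $N$ is monotone and $2a$-Lipschitz, $N(0)=0$, and
$$N(x(t))=y(t),\qquad N(\bar x(t))=\bar y(t),\qquad0\le t\le T .$$
By uniqueness, the constructed curve is the trajectory of (6) with its initial data. The operator $H$ has Lipschitz constant at most $\|S\|+2a+\|A\|\le5a$, so $(A_\ell)$ holds.

At time $0$, only block $0$ is nonzero. Hence $D$ is at most a constant times $\sqrt{\tau_0}\le\sqrt{\Lambda T}$. At time $T$, all blocks are on, so
$$\operatorname{res}(z(T))\ge\|Ax(T)\|\ge c(1+\epsilon_0)^{k/2}.$$
By maximality of $k$, the number $\Lambda^k$ is at least a constant times $T$. The assertion follows with $\varepsilon=\log(1+\epsilon_0)/(2\log\Lambda)$. □

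Theorems 2(a) and 3(ii) together give the characterization.

**Corollary 1.** *Fix parameters satisfying (8) and $0<\ell\le\frac1{10}\max\{1,\beta_1/\beta_2\}^{-3/2}$. There is a constant $C$ such that*
$$\operatorname{res}(z(t))\le CD/\sqrt t,\qquad t>0,$$
*for all dimensions, problems, and initial data satisfying $(A_\ell)$, if and only if $\theta=\beta_1/\beta_2$.*

## 5. Conclusions

When a KKT pair exists, (8) holds, and the step is small, the last-iterate rate of the controlled process depends on whether its two predictions are synchronized. The weight $\theta=\beta_1/\beta_2$ gives the exact worst-case order $t^{-1/2}$. Every other weight loses a power of $t$ on general monotone problems, although Theorem 1 shows that the loss in the exponent tends to zero with $\alpha L$. The system of [5] has the exact order $t^{-1/2}$ on convex programs and is strictly slower on general monotone variational inequalities.

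Two questions remain open. We have not determined the exact exponent for $\theta\ne\beta_1/\beta_2$, and we do not know whether Theorem 2 extends to the whole step range of Theorem 1.
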